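# Optimal bounds for the median of negative binomial convolutions, with and without jittering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a sum of independent Poisson and negative binomial random variables with arbitrary parameters, or a weak limit of such sums. Let $\mu,\sigma^2,\kappa_3$ be its first three cumulants, and let $U\sim\mathrm{Uniform}(0,1)$ be independent of $K$. For every value of $\kappa_3/\sigma^2$, we determine the best possible upper and lower bounds on $\mathrm{Median}(K)-\mu$ and $\mathrm{Median}(K+U)-\mu$, together with all cases of equality. When $\kappa_3\ge3\sigma^2$, the jittered lower bound reads
$$\mathrm{Median}(K+U)\ge\mu+\frac12-\frac{\kappa_3}{6\sigma^2}.$$
The right-hand side, known as an asymptotic value for one negative binomial variable, is therefore a non-asymptotic bound on an infinite-dimensional class of distributions. Choi's theorem on the Poisson median is the case $\kappa_3=\sigma^2$. We obtain the exact range of the median minus the mean of the negative binomial distribution for every $p$, a sharp two-sided bound for the beta median, and a finite-sample robust confidence interval for the mean.

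*Keywords:* median, jittering, negative binomial distribution, mixed Poisson distribution, beta distribution, Chen–Rubin conjecture.

*2020 MSC:* Primary 60E15; Secondary 60E07, 62E15, 62F35.

## 1. Introduction

Given a nonzero finite measure $V$ on $[0,\infty)$, write $K\sim\mathrm{GNBC}(V)$ if
$$G(z):=\mathbb E[z^K]=\exp\Big\{-\int\ell(w,1-z)\,V(dw)\Big\},\qquad \ell(w,t):=\int_0^t\frac{ds}{1+ws}.\tag{1}$$
The measure $V=\mu\delta_0$ gives $\mathrm{Poisson}(\mu)$. With $q:=1-p$ and $b=p/q$, the measure $V=rb\,\delta_b$ gives $\mathrm{NegBin}(r,p)$, for which $G(z)=\{q/(1-pz)\}^r$. Adding independent variables amounts to adding their measures.

The laws (1) are the *generalized negative binomial convolutions* with finite mean. Equivalently, they are the finite-mean Poisson mixtures whose mixing law is a generalized gamma convolution; see Bondesson (1992, Chapter 8). The class contains many standard models for overdispersed counts, including the Delaporte, Poisson–inverse Gaussian, Sichel and Poisson–lognormal distributions. The first three cumulants are
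$$\mu=\int V(dw),\qquad\sigma^2=\int(1+w)\,V(dw),\qquad\kappa_3=\int(1+w)(1+2w)\,V(dw).$$
When $\kappa_3<\infty$, we define the *index* $b\ge0$ of $V$ by
$$\frac{\kappa_3}{\sigma^2}=1+2b,\qquad\text{that is,}\qquad\int(1+w)(w-b)\,V(dw)=0.\tag{2}$$
The index is $0$ for a Poisson law and $p/q$ for $\mathrm{NegBin}(r,p)$.

For $K\sim\mathrm{NegBin}(r,p)$, Ouimet (2023) showed that
$$\mathrm{Median}(K+U)=\mu+\frac12-\frac{\kappa_3}{6\sigma^2}+\mathcal O_p(r^{-1}),\qquad r\to\infty.\tag{3}$$
Our objective is to replace this expansion by optimal inequalities that hold for all parameter values and for the whole class (1). They are stated in Section 2 and proved in Appendices A–C. Section 3.1 applies them to the negative binomial and beta medians, and Section 3.2 to robust inference. Earlier work is discussed next to the corresponding results.

**Notations.** We set $\mathrm{Median}(X):=\inf\{t:\mathbb P(X\le t)\ge1/2\}$. The variable $U\sim\mathrm{Uniform}(0,1)$ is always independent of $K$. For $K\sim\mathrm{GNBC}(V)$, we write $P(k):=\mathbb P(K=k)$ and $F_V(c):=\mathbb P(K+U\le c)$.

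## 2. Optimal bounds for the median

The constants in our bounds are
$$A_0(b):=\frac{b\log2}{\log(1+b)}=\log2\int_0^1(1+b)^t\,dt,\qquad A_\infty(b):=\frac{2+b}3,\qquad A:=\max\{A_0,A_\infty\}.$$
The function $A_0$ is strictly increasing and strictly concave. Moreover, $A_0-(2+b)A_0'$ vanishes at $0$ and has derivative $-(2+b)A_0''>0$, so
$$A_0(b)>(2+b)A_0'(b),\qquad b>0.\tag{4}$$
Thus $A_0/A_\infty$ is strictly decreasing. It equals $1$ at $b=1$, so $A=A_0$ on $[0,1]$ and $A=A_\infty$ on $[1,\infty)$.

We begin by locating the jumps of the median of a single negative binomial variable. Fix $b=p/q>0$, and let $\Psi(r,s)$ be the probability that a $\mathrm{Beta}(s,r)$ variable exceeds $p$. As $r$ increases, $\Psi(r,s)$ decreases strictly from $1$ to $0$. Let $r(s)$ be the solution of $\Psi(r,s)=1/2$, and put
$$d_b(s):=b\,r(s)-s+1,\qquad d_0(s):=\mathrm{Median}(\mathrm{Gamma}(s,1))-s+1.$$
For $K\sim\mathrm{NegBin}(r,p)$, we have the classical relation $\mathbb P(K\le k)=\Psi(r,k+1)$. Together with the Poisson–gamma relation, it shows that for $V=\mu\delta_b$, $b\ge0$ and $k\in\mathbb N_0$,
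$$\mathbb P(K\le k)-\tfrac12\quad\text{has the sign of}\quad k+d_b(k+1)-\mu.\tag{5}$$

**Theorem 1 (Monotonicity).** *For every $b\ge0$, we have $d_b(1)=A_0(b)$ and $\lim_{s\to\infty}d_b(s)=A_\infty(b)$. On $(0,\infty)$, the function $d_b$ is strictly decreasing if $b<1$, identically $1$ if $b=1$, and strictly increasing if $b>1$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The case $b=0$ is known, and we only quote it. The limit is in Choi (1994). The monotonicity is the conjecture of Chen and Rubin (1986), proved for integer $s$ by Alm (2003) and for real $s$ by Berg and Pedersen (2006). Theorem 1 shows that this monotonicity persists for $p<1/2$ and is reversed for $p>1/2$.

Our main result says that, at a given index, no member of the class has its median further below its mean than the negative binomial family allows.

**Theorem 2 (Optimal median bounds).** *Let $K\sim\mathrm{GNBC}(V)$ have a finite third moment and index $b$. Then*
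$$1-A(b)\le\mathrm{Median}(K+U)-\mu<\tfrac12,\tag{6}$$
$$-A(b)\le\mathrm{Median}(K)-\mu<\tfrac13.\tag{7}$$
*For every $b\ge0$, all four constants are best possible among laws of index $b$. Equality holds in either lower bound exactly in the following cases:*

1. *$K$ is Poisson, or negative binomial with $p\le1/2$, and $P(0)=1/2$;*
2. *$K\sim\mathrm{NegBin}(r,1/2)$ with $r\in\mathbb N$.*

*The upper bounds require only a finite mean.*

*Proof.* See Appendix C. ∎

**Remark 2.** We have $1-A_\infty(b)=1/2-\kappa_3/(6\sigma^2)$. Hence the main term of (3) is a lower bound whenever $b\ge1$. Jensen's inequality in (2) gives $b\ge\sigma^2/\mu-1$, so this covers every law in the class whose variance is at least twice its mean. For $b<1$, the main term of (3) is not a lower bound in general. It becomes one after subtracting $A_0(b)-A_\infty(b)$, which is at most $\frac32\log2-1<0.04$. As an asymptotic value of the mean minus the median, $\kappa_3/(6\sigma^2)$ goes back to Haldane (1942) and Hall (1980).

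**Remark 3.** Infinite divisibility is not enough for the lower bounds. Take a compound Poisson variable with rate $\log2$ and geometric jumps on $\mathbb N$ of mean $M$. Its median is $0$ and its mean is $M\log2$, whereas $A(b)\sim M/2$ as $M\to\infty$.

**Remark 4.** The proof optimizes over $V$. Differentiating a distribution function by adding an independent exponential variable is a known device for gamma convolutions; see Bock et al. (1987) and Székely and Bakirov (2003). We use its geometric analogue. The additional ingredient is Lemma 1 in Appendix B, which gives the second derivative of the Lagrangian at all its critical points through an explicit function. That function changes sign only once, which forces the optimal $V$ to be a point mass.

## 3. Applications

### 3.1. Medians of the negative binomial and beta distributions

Choi (1994) proved the sharp bounds $-\log2\le\mathrm{Median}(K)-\mu<1/3$ for Poisson variables. Bounds for the negative binomial median were given by Payton et al. (1989), van de Ven and Weber (1993) and Göb (1994). Kerman (2011) proposed $(s-\frac13)/(r+s-\frac23)$ as an approximation of the $\mathrm{Beta}(s,r)$ median, and Lyon (2026, Theorem 5) proved that it is a lower bound when $1/3<s<r$. Medians of sums and differences of two gamma variables are studied by Gaunt and Ouimet (2026).

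The next result is the complete negative binomial counterpart of Choi's theorem. The two bounds that come from $r\to\infty$, namely $\frac13-\frac p{3q}$ and $-\frac23-\frac p{3q}$, can also be deduced from Lyon's theorem. To our knowledge, the lower bound for $p<1/2$ and the jittered inequality are new.

**Corollary 1.** *Fix $p\in(0,1)$ and let $K\sim\mathrm{NegBin}(r,p)$. As $r$ ranges over $(0,\infty)$, the set of values of $\mathrm{Median}(K)-rp/q$ is exactly*
$$\Big[-\frac{p\log2}{q\log(1/q)},\ \frac13-\frac p{3q}\Big)\ \text{ if }p\le\frac12,\qquad\qquad\Big(-\frac23-\frac p{3q},\ 0\Big)\ \text{ if }p>\frac12.$$
*Moreover, the inequality*
$$\mathrm{Median}(K+U)\ge\frac{rp}q+\frac12-\frac{1+p}{6q}\tag{8}$$
*holds for all $r>0$ if and only if $p\ge1/2$. It is strict when $p>1/2$.*

*Proof.* By (5), the values of $r$ for which the median is $0$ contribute the interval $[-d_b(1),0)$. Those for which the median is $k\ge1$ contribute $[-d_b(k+1),\,1-d_b(k))$. Theorem 1 identifies the union of these intervals. The statements about (8) follow from (6) and its equality cases, since $A(b)>A_\infty(b)$ exactly when $b<1$. ∎

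Theorem 1 also supplies the optimal upper bound that matches the Kerman–Lyon lower bound.

**Corollary 2.** *Let $\gamma:=1-1/\log4=0.2786\ldots$. For $1\le s<r$,*
$$\frac{s-1/3}{r+s-2/3}<\mathrm{Median}(\mathrm{Beta}(s,r))<\frac{s-\gamma}{r+s-2\gamma}.$$
*The constant $1/3$ cannot be decreased, and $\gamma$ cannot be increased.*

*Proof.* Let $p<1/2$ be the median, so that $b=p/q<1$ and $r=r(s)$. Then
$$p=\frac{s-t}{r+s-2t}\qquad\text{with}\qquad t:=\frac{1-d_b(s)}{1-b},$$
and this expression for $p$ is decreasing in $t$. Since $A_0'(1)=\gamma$, Theorem 1 and strict concavity give
$$A_\infty(b)<d_b(s)\le A_0(b)<1-\gamma(1-b).$$
This means that $\gamma<t<1/3$. Finally, $t\to1/3$ when $s\to\infty$ with $b$ fixed, and $t\to\gamma$ when $s=1$ and $b\uparrow1$. ∎

### 3.2. Robust inference for the mean

Jittered medians have been used for robust estimation in the Poisson model (Coeurjolly and Rousseau Trépanier, 2020), the negative binomial model (Ouimet, 2023) and the Skellam model (Denakpo and Ouimet, 2026). In these works, the median is related to the mean through an expansion within one parametric family. Theorem 2 gives a guarantee for every sample size and every value of the mean, without specifying the family.

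**Corollary 3.** *Let $X_1,\dots,X_n$ be independent copies of $K+U$, where $K\sim\mathrm{GNBC}(V)$ has index at most $b_0$. Replace at most $m$ of them by arbitrary values, and let $Y_{(1)}\le\dots\le Y_{(n)}$ be the resulting order statistics. For every integer $j$ with $m<j\le n/2$,*
$$\mathbb P\Big(Y_{(j-m)}-\tfrac12<\mu\le Y_{(n+1-j+m)}-1+A(b_0)\Big)\ge1-2^{1-n}\sum_{i<j}\binom ni.$$

*Proof.* The right-hand side is the probability that $X_{(j)}\le\mathrm{Median}(K+U)\le X_{(n+1-j)}$. We always have $Y_{(j-m)}\le X_{(j)}$ and $X_{(n+1-j)}\le Y_{(n+1-j+m)}$. Apply (6) and the monotonicity of $A$. ∎

We also obtain the sign of the large-sample bias of the estimator $(\hat m-\frac13)/(\hat m-\frac23+r)$ of Ouimet (2023), where $\hat m$ is the jittered sample median. For $r>1/3$, this is an increasing function of $\hat m>1/3$, and it equals $p$ at the right-hand side of (8). Hence, for fixed $r>1/3$ and $p>1/2$, its limit as $n\to\infty$ is strictly larger than $p$.

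## Appendix A. Proof of the monotonicity theorem

*Proof of Theorem 1.* By Remark 1, we may assume that $b>0$. Since $\Psi(r,1)=(1+b)^{-r}$, we have $d_b(1)=A_0(b)$.

We integrate along level sets, as Watson (1929) and Berg and Pedersen (2006) did for the gamma distribution. Let
$$v(\xi):=\log\frac{p^bq}{\xi^b(1-\xi)},\qquad\text{so that}\qquad v'(\xi)=\frac{(1+b)(\xi-p)}{\xi(1-\xi)}.$$
Each value $v>0$ is attained at two points $\xi_-<p<\xi_+$ of $(0,1)$. Fix $d\in\mathbb R$ and suppose that $s:=rb+1-d>0$. The $\mathrm{Beta}(s,r)$ density is proportional to $e^{-rv(\xi)}\xi^{-d}(1-\xi)^{-1}$. Therefore $\Psi(r,s)-1/2$ has the sign of the absolutely convergent integral
$$I_d(r):=\int_0^\infty e^{-rv}\bigg[\frac{\xi_+^{1-d}}{\xi_+-p}-\frac{\xi_-^{1-d}}{p-\xi_-}\bigg]dv.\tag{9}$$

Define $\tau$ by $\xi_+/\xi_-=e^{q\tau}$. It increases from $0$ to $\infty$ with $v$. The equation $v(\xi_+)=v(\xi_-)$ gives $\xi_-=(e^{p\tau}-1)/(e^\tau-1)$. With $\psi(\tau):=pe^{q\tau}+qe^{-p\tau}-1$, it follows that
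$$p-\xi_-=\frac{e^{p\tau}\psi(\tau)}{e^\tau-1},\qquad\xi_+-p=\frac{e^{q\tau}\psi(-\tau)}{e^\tau-1}.$$
The bracket in (9) thus has the sign of $D(\tau)-d$, where
$$D(\tau):=\frac{p+R(\tau)}q,\qquad R(\tau):=\frac1\tau\log\frac{\psi(\tau)}{\psi(-\tau)}.$$
The expansion $\psi(\tau)=pq\{\tau^2/2+(q-p)\tau^3/6+\cdots\}$ gives $R(0+)=2(q-p)/3$. Also $R(\infty)=q-p$. Hence $D(0+)=A_\infty(b)$ and $D(\infty)=1$.

If $b=1$, then $\psi$ is even, $D\equiv1$, and $d_b\equiv1$.

If $b\ne1$, we claim that $D$ is strictly monotone. A solution of $R(\tau)=\rho$ is a zero of
$$E(\tau):=\psi(\tau)-e^{\rho\tau}\psi(-\tau).$$
This is a linear combination of at most six real exponentials, and it is not identically zero because $R$ is not constant. By Rolle's theorem, it has at most five real zeros, counted with multiplicity. It vanishes to order at least three at $0$, and its zeros are symmetric about $0$. So it has at most one positive zero. Thus $R$ is continuous and injective on $(0,\infty)$, which proves the claim.

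Suppose that $b<1$, so that $D$ increases. Fix $s>0$ and take $d=d_b(s)$. Since $I_d(r(s))=0$, the bracket in (9) changes sign. Therefore $A_\infty(b)<d<1$, and the bracket is negative on some interval $(0,v_0)$ and positive on $(v_0,\infty)$. It follows that $e^{rv_0}I_d(r)$ is strictly decreasing in $r$. For $s'>s$ and $r':=r(s)+(s'-s)/b$, we get $\Psi(r',s')<1/2$. Hence $r(s')<r'$, which says that $d_b(s')<d_b(s)$.

Now let $d:=\lim_{s\to\infty}d_b(s)$. Since $d<d_b(s)$ for all $s$, we have $I_d(r)>0$ for all large $r$. If $d>A_\infty(b)$, the bracket would be negative on an interval $(0,v_0)$, giving $e^{rv_0}I_d(r)\to-\infty$. Hence $d=A_\infty(b)$.

For $b>1$, the function $D$ decreases, and the last two paragraphs apply with the signs and conclusions reversed. ∎

## Appendix B. Two lemmas on the first variation

We have
$$-\ell(w,1-z)=-\ell(w,1)+\sum_{j\ge1}\frac{w^{j-1}}{j(1+w)^j}z^j.$$
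Each coefficient is continuous in $w\in[0,\infty)$ and vanishes at infinity. Thus every $P(k)$ is positive and is a smooth function of finitely many integrals of these coefficients against $V$. In particular, $F_V(c)$ is jointly continuous under vague convergence of measures of bounded mass.

For $c>0$, write
$$c=k+x,\qquad k\in\mathbb N_0,\quad x\in(0,1],\quad y:=1-x.$$
Then $F_V(c)=x\,\mathbb P(K\le k)+y\,\mathbb P(K\le k-1)$. This is the coefficient of $z^k$ in $(x+yz)G(z)/(1-z)$.

For $u\ge0$, let $e_u(z):=1/\{1+u(1-z)\}$, and let $P_u$ be the mass function with generating function $Ge_u$. It is the law of $K$ plus an independent geometric variable of mean $u$, and it corresponds to $V+u\delta_u$. Define
$$g(u):=xP_u(k)+yP_u(k-1)\in(0,1],\qquad\bar g(w):=\frac1w\int_0^wg(u)\,du,\qquad\bar g(0):=g(0).$$
Since $\ell(w,1-z)=(1-z)\,w^{-1}\int_0^we_u(z)\,du$, we have
$$\frac d{d\varepsilon}F_{V+\varepsilon W}(c)\Big|_{\varepsilon=0+}=-\int\bar g\,dW\tag{10}$$
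for every finite signed measure $W$ such that $V+\varepsilon W\ge0$ for small $\varepsilon>0$. Finally, set
$$Q(u):=u(1+u)(u-b),\qquad\theta(u):=\frac{xy}{u+y},$$
with $\theta\equiv0$ when $y=0$. For $a\in\mathbb R$, let
$$B_a(u):=\{a+\theta(u)+u\}Q'(u)+u(1+u)Q''(u).$$

**Lemma 1.** *Let $V$ have index $b$, and put $a:=\mu-c+1$. Let $\varphi,\lambda\in\mathbb R$, with $\varphi=P(k)$ if $c\notin\mathbb N$. Suppose that $h:=\varphi-g-\lambda Q'$ vanishes on the support of $V$. Then, at every zero $u\ge0$ of $h$,*
$$\{V(\{u\})+u\}(1+u)\,h'(u)=\varphi(a+u)-\lambda\sigma^2(3u+b+2)-\lambda B_a(u).\tag{11}$$
*If $\lambda=0$, this holds for every finite $V$, with the terms containing $\lambda$ omitted.*

*Proof.* Consider the operator
$$\mathcal Lf(u):=\int\frac{(1+w)f(w)-(1+u)f(u)}{w-u}\,(V+u\delta_u)(dw),$$
where the quotient is read as a derivative at $w=u$. We have
$$z(Ge_u)'=G\int z\,e_ue_w\,(V+u\delta_u)(dw),\qquad z\,e_ue_w=\frac{(1+w)e_w-(1+u)e_u}{w-u}.$$
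Comparing coefficients shows that $u\mapsto P_u(j)$ is an eigenfunction of $\mathcal L$ with eigenvalue $j$. Consequently,
$$\mathcal Lg(u)=kxP_u(k)+(k-1)yP_u(k-1)=(c-1)g(u)+xy\{P_u(k)-P_u(k-1)\}.$$
The identity $G=\{1+u(1-z)\}Ge_u$ gives
$$P(k)-g(u)=(u+y)\{P_u(k)-P_u(k-1)\}.$$
So $\mathcal Lg=(c-1)g+\theta\,(\varphi-g)$, whether or not $c$ is an integer. Put $\mathcal Mf:=\mathcal Lf-(c-1-\theta)f$. Since $\mathcal L1=\mu+u$, we obtain
$$\mathcal M(\varphi-g)(u)=\varphi(a+u).$$

Next,
$$\frac{(1+w)Q'(w)-(1+u)Q'(u)}{w-u}=Q'(u)+(1+w)(3u+3w+2-2b).$$
By (2), $\int(1+w)w\,dV=b\sigma^2$. Integrating the last display therefore yields
$$\mathcal MQ'(u)=\sigma^2(3u+b+2)+B_a(u).$$
Thus $\mathcal Mh(u)$ is the right-hand side of (11).

If $h$ vanishes at $u$ and on the support of $V$, then only $w=u$ contributes to $\mathcal Lh(u)$. Hence $\mathcal Mh(u)$ is also the left-hand side of (11). ∎

**Lemma 2.** *Let $b,\varphi,\lambda>0$ and $A=A(b)$. Let $\alpha$ lie between the left and right derivatives of $A$ at $b$, and define*
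$$T(u):=\varphi\{A-(2+b)\alpha+(1-3\alpha)u\}-\lambda B_A(u).$$
*Then $T(0)>0$. Moreover, if $T(u)\le0$ for some $u>0$, then $T<0$ on $(u,\infty)$.*

*Proof.* By (4) and the definition of $A_\infty$, we have $A-(2+b)\alpha\ge0$. Also $B_A(0)=-b\{A+\theta(0)\}<0$. Hence $T(0)>0$.

The function $\theta$ is nonnegative and nonincreasing, $u\theta(u)$ is nondecreasing, and $\theta'(u)\ge-1/(4u)$. We will also use the expanded form
$$B_A(u)=\{A+\theta(u)\}\{3u^2+2(1-b)u-b\}+9u^3+(10-4b)u^2+(2-3b)u.\tag{12}$$

*Case $b>1$.* Here $\alpha=1/3$ and $T=-\lambda B_A$. Let $u_1$ be the unique positive root of $Q'$. On $[u_1,\infty)$, we have $Q'\ge0$ and $Q''>0$, so $B_A>0$. On $(0,u_1]$, write
$$\frac{B_A(u)}{u(1+u)}=Q''(u)-\Big(\frac bu-3u-2(1-b)\Big)\Big(1+\frac{A-1+\theta(u)}{1+u}\Big).$$
Since $A>1$, both factors in parentheses are nonnegative and nonincreasing on this interval. The ratio is therefore strictly increasing there, and the claim follows.

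*Case $1/20\le b\le1$.* The function $\theta(u)(3u-b/u)$ is nondecreasing, and $A>2/3$. By (12),
$$\frac d{du}\frac{B_A(u)}u\ge3A+\frac{Ab}{u^2}-\frac1{2u}+6>8+\frac1{30u^2}-\frac1{2u}>0.$$
The last inequality holds because $1/4<32/30$. Hence $T(u)/u$ is strictly decreasing.

*Case $b<1/20$.* Since $(1+b)^{t-1}\ge1-(1-t)b$ for $0\le t\le1$,
$$\alpha=\log2\int_0^1t(1+b)^{t-1}dt\ge\Big(\frac12-\frac b6\Big)\log2>\frac13.$$
By (12) and the properties of $\theta$, the function $B_A$ is strictly increasing. Hence $T$ is strictly decreasing. ∎

## Appendix C. Proof of the optimal median bounds

We keep the notation of Appendix B. In the Poisson case, (10) gives, for fixed $a$ and noninteger $c=\mu+1-a$,
$$\frac d{d\mu}F_{\mu\delta_0}(\mu+1-a)=P(k)-g(0)=yP(k)\Big(1-\frac k\mu\Big).\tag{13}$$

### C.1. The lower bounds

Suppose that a measure $V_*$, with mass $\mu_*$ and index $b_*$, satisfies
$$F_{V_*}(c_*)\ge\tfrac12,\qquad c_*:=\mu_*+1-A(b_*).$$
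We will show that equality holds and that $V_*$ is one of the cases listed in Theorem 2. Since $F_{V_*}$ is continuous and strictly increasing on $[0,\infty)$, this gives the lower bound in (6), strictly outside those cases. The same then follows for (7), because $\mathrm{Median}(K)\ge\mathrm{Median}(K+U)-1$. In the listed cases, (5) shows that both lower bounds are attained.

Fix an integer $n\ge c_*$. We maximize $F_V(c)$ over the triples $(V,b,c)$ with $b\ge0$, $0\le c\le n$ and
$$\mu\ge c-1+A_0(b),\qquad\mu\ge c-1+A_\infty(b),\qquad\int(1+w)(w-b)\,V(dw)\le0.\tag{14}$$
The triple $(V_*,b_*,c_*)$ is feasible, so the supremum is at least $1/2$. It suffices to prove that a maximizer exists, and that every maximizer has value $1/2$ and is one of the listed cases.

**Step 1: existence.** Consider a feasible triple with $F_V(c)\ge1/2$. Then $c\ge1/2$, so $\mu\ge(1+2b)/6$. Jensen's inequality and the last constraint give $\int w\,dV\le b\mu$. The function $\ell(\cdot,1/2)$ is convex and decreasing, so
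$$\tfrac12\le\mathbb P(K\le n)\le2^nG(\tfrac12)\le2^n\exp\{-\mu\,\ell(b,\tfrac12)\}\le2^n(1+b/2)^{-1/3}.$$
This bounds $b$, and then $\mu$, in terms of $n$. By (14), $\int w^2dV$ is bounded as well.

A maximizing sequence therefore has a subsequence along which $b$ and $c$ converge and $V$ converges weakly. The constraints pass to the limit, the last one by lower semicontinuity. Hence a maximizer exists.

Let $(V,b,c)$ be any maximizer. By (10), replacing $V$ with $(1-\varepsilon)V$ increases $F_V(c)$. Thus
$$\mu=c-1+A(b).\tag{15}$$
If the last constraint in (14) were strict, we would have $b>0$, and slightly decreasing $b$ would produce a maximizer violating (15). So $b$ is the index of $V$.

**Step 2: multipliers.** Assume that $b>0$. Consider the convex cone of directions $(W-tV,\dot b,\dot c)$, where:

- $W$ is a finite positive measure with a finite second moment, and $t\ge0$;
- $\dot b\in\mathbb R$;
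- $\dot c\in\mathbb R$ if $c\notin\mathbb N$, and $\dot c=0$ otherwise.

The derivatives of the objective and of the constraints are linear in the direction. By maximality, no direction increases the objective and relaxes all active constraints strictly to first order. The image of the cone under these derivatives can therefore be separated from an open orthant.

This gives $\lambda_0,\varphi_0,\varphi_\infty,\lambda\ge0$, not all zero, such that
$$\lambda_0F_V(c)+\sum_{i\in\{0,\infty\}}\varphi_i\{\mu-c+1-A_i(b)\}-\lambda\int(1+w)(w-b)\,dV$$
has a nonpositive derivative in every direction of the cone. Here $\varphi_i=0$ if $A_i(b)<A(b)$.

If $\lambda_0=0$, the direction $(\delta_0,0,0)$ gives $\varphi_0+\varphi_\infty+\lambda b\le0$, which is impossible. We may thus take $\lambda_0=1$. Put $\varphi:=\varphi_0+\varphi_\infty$. The directions $(\delta_w,0,0)$ and $(-V,0,0)$, together with continuity in $w$, give
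$$\varphi-\bar g(w)-\lambda(1+w)(w-b)\le0\quad\text{for all }w\ge0,\quad\text{with equality on the support of }V.\tag{16}$$

Varying $b$ gives $\lambda\sigma^2=\varphi_0A_0'(b)+\varphi_\infty/3$. If $\varphi=0$, then $\lambda=0$, and equality in (16) contradicts $\bar g>0$. Hence $\varphi,\lambda>0$ and
$$\lambda\sigma^2=\varphi\alpha,\tag{17}$$
with $\alpha$ as in Lemma 2. If $c\notin\mathbb N$, varying $c$ gives $\varphi=P(k)$.

**Step 3: $V=\mu\delta_b$.** For $b=0$, this follows from (2). For $b>0$, define
$$H(w):=\varphi w-\int_0^wg(u)\,du-\lambda Q(w),\qquad h:=H'.$$
The left-hand side of (16) is $H(w)/w$ for $w>0$, and $h(0)$ for $w=0$. Thus $H\le0$, and every point $w$ of the support of $V$ satisfies
$$H(w)=0,\qquad h(w)=0,\qquad h'(w)\le0.$$
Lemma 1 applies. By (15) and (17), it says that
$$\{V(\{u\})+u\}(1+u)h'(u)=T(u)\qquad\text{whenever }h(u)=0.\tag{18}$$
In particular, $T\le0$ on the support. Since $T(0)>0$, the support does not contain $0$.

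Suppose that the support contains two points $w_1<w_2$. The minimum of $H$ on $[w_1,w_2]$ is attained at an interior point $u$, where $h(u)=0$ and $h'(u)\ge0$. By (18), $T(u)\ge0$. Since $T(w_1)\le0$, this contradicts Lemma 2. So $V$ is a point mass, located at $b$ by (2).

**Step 4: $c$ is an integer.** Suppose instead that $0<x<1$. Then $c<n$. We exclude four cases.

*(a) $k=0$.* We have $\ell(b,1)=(\log2)/A_0(b)\le1$. By (15),
$$F_V(c)=c\,e^{-\mu\ell(b,1)}\le\tfrac12c\,e^{1-c}<\tfrac12,$$
which is a contradiction.

*(b) $k\ge1$ and $b=0$.* The derivative (13), with $a=\log2$, has the sign of $\mu-k$. So there is no local maximum at a noninteger $c$.

In the remaining cases, $K\sim\mathrm{NegBin}(r,p)$ with $r=\mu/b$. Keep $r$ fixed and vary $b$, with $c=rb+1-A(b)$ and $y=k+1-c$. These triples are feasible, so $J(b):=F_{rb\delta_b}(c)$ has a local maximum at our value of $b$. At fixed $c$, the derivative of $F_{rb\delta_b}(c)$ with respect to $b$ is
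$$-r\,g(b)=-P(k)\Big\{\frac{x(r+k)}{1+b}+\frac{yk}b\Big\}.$$
The variation of $c$ adds $(r-A')P(k)$. Since $rb-k=A-y$, we find
$$J'(b)=\frac{P(k)N(b)}{b(1+b)},\qquad N(b):=(b+y)(A-y)-A'b(1+b).\tag{19}$$
At $b=1$, this holds for one-sided derivatives.

*(c) $k\ge1$ and $b\notin\{0,1\}$.* We must have $N(b)=0$. We show that $N'(b)>0$, which makes $b$ a strict local minimum of $J$. Since $y'=-(r-A')$,
$$N'=A-(1+b)A'-(1-A')y-A''b(1+b)+(r-A')(2y+b-A).$$

Suppose that $b<1$. By (4), the equation $N=0$ gives
$$y(y+b-A)=b\{A-(1+b)A'\}>0,$$
so $2y+b-A>y$. Also, $c>1$ gives $rb>A>b$, so $r>1>A'$. Since $A''<0$,
$$N'>A-(1+b)A'+(r-1)y>0.$$

Suppose that $b>1$. Then
$$r-A'=\frac{c-1/3}b>\frac2{3b},\qquad 2y+b-A=2y+\tfrac23(b-1)\ge\tfrac23by.$$
Hence $N'>\frac13-\frac23y+\frac49y>0$.

*(d) $k\ge1$ and $b=1$.* The right derivative in (19) must be nonpositive. This means that $1-y^2\le2/3$, so $y>1/2>x$. Here $c=r$, and
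$$F_V(c)=x\,\Psi(r,r+y)+y\,\Psi(r,r-x).$$
If $Z\sim\mathrm{Beta}(s,r)$, then $\frac12\log\{Z/(1-Z)\}$ has density proportional to $e^{(s-r)t}(\cosh t)^{-r-s}$. Therefore
$$2\Psi(r,s)-1=\mathbb E\tanh\{(s-r)S_s\},$$
where $S_s$ has density proportional to $\cosh\{(s-r)t\}(\cosh t)^{-r-s}$ on $(0,\infty)$.

The density ratio of $S_{r+y}$ to $S_{r-x}$ is proportional to $\cosh(yt)/\{\cosh(xt)\cosh t\}$, which is decreasing. So $S_{r+y}$ is stochastically smaller than $S_{r-x}$, and
$$2F_V(c)-1\le\mathbb E\big[x\tanh(yS_{r-x})-y\tanh(xS_{r-x})\big]<0.$$
The last inequality holds because $x<y$ and $\tanh(t)/t$ is strictly decreasing. This contradicts $F_V(c)\ge1/2$.

**Step 5: conclusion.** We now have $V=\mu\delta_b$, $c=k+1$, $\mu=k+A(b)$ and $\mathbb P(K\le k)\ge1/2$. By (5), $d_b(k+1)\ge A(b)$.

By Theorem 1, $d_b(k+1)\le A(b)$, with equality only if $b=1$, or if $b<1$ and $k=0$. Hence $F_V(c)=1/2$, and $V$ is one of the listed cases.

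### C.2. The upper bounds

In this part, $V$ is only assumed to be finite, and $V=0$ corresponds to $K=0$.

**Claim.** *Let $\mu>0$ and $a:=\mu-c+1>0$. Suppose that $V$ minimizes $F_V(c)$ among measures of mass $\mu$. If $c\notin\mathbb N$, suppose also that $t\mapsto F_{tV}(t\mu+1-a)$ has a local minimum at $t=1$. Then $V=\mu\delta_0$.*

To prove this, put $\varphi:=\mu^{-1}\int\bar g\,dV>0$. Formula (10), in the direction $\mu\delta_w-V$, gives $\bar g(w)\le\varphi$ for all $w$. Equality must then hold on the support of $V$. If $c\notin\mathbb N$, the second assumption gives $\varphi=P(k)$.

The function $H(w):=\varphi w-\int_0^wg$ is nonnegative, and both $H$ and $h:=H'$ vanish on the support. If the support contained some $w>0$, the maximum of $H$ on $[0,w]$ would be attained at an interior point $u$, with $h(u)=0$ and $h'(u)\le0$. But Lemma 1 with $\lambda=0$ gives $h'(u)>0$. The claim follows.

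**The bound in (7).** Fix $k\in\mathbb N_0$ and minimize $F_V(k+1)=\mathbb P(K\le k)$ over the vaguely compact set of measures of mass at most $k+2/3$. By (10), a minimizer has mass exactly $k+2/3$. By the claim, it is Poisson. Since $d_0(k+1)>2/3$, the minimum exceeds $1/2$ by (5). Taking $k=\lceil\mu-2/3\rceil$ gives
$$\mathrm{Median}(K)\le k<\mu+\tfrac13.$$

**The bound in (6).** We first treat the Poisson case. Put $J(\mu):=F_{\mu\delta_0}(\mu+\frac12)$. By (13), the minimum of $J$ on $[k-\frac12,k+\frac12]\cap[0,\infty)$ is attained only at $\mu=k$. We have $J(0)=1/2$. For $k\ge1$, Szegő (1928) and Watson (1929) proved Ramanujan's assertion that
$$\frac{e^k}2=\sum_{j<k}\frac{k^j}{j!}+\vartheta_k\frac{k^k}{k!}\qquad\text{with }\frac13<\vartheta_k<\frac12.$$
This gives $J(k)>1/2$. Hence $J(\mu)>1/2$ for every $\mu>0$.

Now suppose that some $V_*\ne0$ satisfies $F_{V_*}(\mu_*+\frac12)\le\frac12$. Fix an integer $n\ge\mu_*+\frac12$, and minimize $F_V(c)$ over the compact set of pairs with $\mu+\frac12\le c\le n$. Pairs with $V=0$ have value at least $1/2$, so there is a minimizer with $V\ne0$.

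By (10), this minimizer has $c=\mu+1/2$. It satisfies the assumptions of the claim with $a=1/2$, so it is Poisson. This contradicts the previous paragraph. Therefore $F_V(\mu+\frac12)>\frac12$ for every $V\ne0$, which is the upper bound in (6).

### C.3. Optimality of the constants

Fix $b\ge0$. For $V=\mu\delta_b$ with $\mu=k+d_b(k+1)$, relation (5) gives $\mathrm{Median}(K)=k$ and $\mathrm{Median}(K+U)=k+1$. Since $\sup_kd_b(k+1)=A(b)$, both lower bounds are optimal. Letting $\mu\downarrow0$ with $V=\mu\delta_b$ shows that the constant $1/2$ is optimal.

Finally, a Poisson law with mean $\mu$ slightly larger than $k+d_0(k+1)$ has median at least $k+1$, and $1-d_0(k+1)\to1/3$. This settles the constant $1/3$ for $b=0$. For $b>0$, add to its measure the atom $\varepsilon\delta_w$, where $w>b$ and
$$\varepsilon:=\frac{b\mu}{(1+w)(w-b)}.$$
The index becomes $b$, the median does not decrease, and the mean increases by $\varepsilon$, which tends to $0$ as $w\to\infty$. This completes the proof of Theorem 2. ∎
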